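# HOW MUCH MAY THE GENERATOR KNOW? AN INTEGRAL TEST FOR THOMPSON SAMPLING WITH INFORMED PROPOSALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In generate-and-select optimization, a generator proposes candidates and a Gaussian process (GP) decides which to evaluate. The generator is useful because it knows something about the objective. The existing guarantee for GP Thompson sampling (GP–TS), however, requires that proposals reveal nothing beyond the observed data. We show that this requirement, together with the guarantee's improvement assumption, leaves only finitely many reachable candidates under any strictly positive definite kernel. We then determine how far it can be relaxed. Suppose the generator learns $b(t)$ bits about the objective by round $t$. For a correctly specified Matérn prior with smoothness $\nu>1$ in dimension $d\ge2$, noise-free GP–TS converges to the best value in its pool against every such generator if and only if $\sum_t 1/(t\,b(t))=\infty$. Thus $\log t\,\log\log t$ bits never prevent convergence, whereas $\log t\,(\log\log t)^{1+\epsilon}$ bits can make GP–TS ignore forever a best candidate offered in the first round. Clipping the posterior mean restores convergence against every generator.

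## 1 INTRODUCTION

Generate-and-select (GAS; Anonymous, 2026) uses a language model to extend a candidate pool and Bayesian optimization to choose evaluations from it. Its regret bound for GP–TS makes two assumptions about the generator. Under the *improvement assumption*, for almost every objective, the pool has a fixed chance of containing a candidate that closes a fixed fraction of the remaining gap. Under *nonanticipation*, proposals are independent of the objective given the observed history.

These assumptions conflict. The first asks the generator to find good candidates whatever the objective is, and the second denies it any knowledge that the selector lacks. A language model that proposes good molecules presumably has such knowledge. The locations of its proposals then carry information that the GP update ignores. This raises a question: *How much may the generator know about the objective before Thompson sampling stops converging?*

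We measure knowledge by the number of yes/no questions about the objective that the generator has had answered. The prior is correct, evaluations are exact, and the selector is unchanged.

**Contributions.**

- **Rigidity.** With batches of size $r$ and improvement probability $p$, the two assumptions allow at most $r/p$ new reachable candidates under a strictly positive definite kernel. This bound is attained. For arbitrary kernels, they force finite rank on the reachable set.
- **Exact threshold.** For Matérn priors with $\nu>1$ and $d\ge2$, GP–TS tolerates $b(t)$ bits by round $t$ exactly when $\sum_t1/(t\,b(t))$ diverges. This covers the Matérn-5/2 kernel used by GAS. Beyond the threshold, it can fail even though the improvement assumption holds with $p=1$.
- **Repair.** GP–TS with a clipped posterior mean converges however much the generator knows.

## 2 RELATED WORK

**Thompson sampling on changing action sets.** The GAS bound builds on Russo & Van Roy (2014), whose argument needs the selector's posterior to remain correct after the action set is revealed. Fan & Pleiss (2026) study candidates constructed from the surrogate itself. Other recent work treats the regret tails of GP–TS (Takeno & Iwazaki, 2026) and its convergence rates on reproducing kernel Hilbert spaces (Wang et al., 2026). Matérn sample paths lie outside that space almost surely, so guarantees uniform over its balls do not answer our question.

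**Informed adversaries.** The closest work is Hamidi & Bayati (2020). They note that an adversary who knows the reward function can violate nonanticipation, and they sketch how it can exploit underestimation of the best action. For misspecified linear bandits, they prove linear regret up to a time exponential in the dimension. Our lower bound also works through underestimation. It concerns one fixed, correctly specified prior, lasts forever, and has a matching converse.

**Selection bias.** Geostatisticians call objective-dependent design preferential sampling (Diggle et al., 2010). In adaptive data analysis, $b$ bits can bias a Gaussian statistic by $O(\sqrt b)$ standard deviations (Russo & Zou, 2016). Our enumeration of answer strings is the description-length argument of Dwork et al. (2015), and the bit budget resembles advice in online algorithms (Emek et al., 2011). The additional task here is to determine whether a bias can be sustained at all time scales.

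**Classical tools.** We use the no-empty-ball property (Vazquez & Bect, 2009), the description of germ fields of stationary processes (Dym & McKean, 1976), and Grothendieck's dimension argument (Rudin, 1991, Theorem 5.2). We prove the forms we need.

## 3 PROBLEM SETTING

We use the sequential, noise-free model of GAS. The domain $\mathcal X$ is countable, and the objective $f$ is a GP with $\mathbb E\sup_{\mathcal X}|f|<\infty$. A fixed set $\mathcal X_0$ of $n_0\ge1$ points is evaluated initially. In round $t$, the generator proposes a batch $\mathcal P_t$ of at most $r$ points. The pool becomes $\mathcal X_t=\mathcal X_{t-1}\cup\mathcal P_t$, and the selector evaluates some $x_t\in\mathcal X_t$. Write
$$D_t=\mathcal X_0\cup\{x_1,\dots,x_{t-1}\},\quad m_t=\max_{D_t}f,\quad v_t=\max_{\mathcal X_t}f,\quad L_T=\sum_{t\le T}(v_t-m_{t+1}).$$

Given $f$, the reachable set $\mathcal X_{\rm reach}$ consists of $\mathcal X_0$ and all points proposed with positive probability under some sequence of selections. Simple regret is $r_t=\sup_{\mathcal X_{\rm reach}}f-m_t$. Let $\mathcal F_t$ be the observed history before generation. The improvement assumption, with $\alpha\in(0,1)$ and $p\in(0,1]$, is
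$$\mathbb P(v_t\ge m_t+\alpha r_t\mid\mathcal F_t,f)\ge p\quad\text{almost surely on }\{r_t>0\}.\tag{1}$$

Let $\mu_t$ and $\sigma_t$ be the mean and standard deviation given by the usual GP formulas from the values on $D_t$. GP–TS draws $\tilde f_t$ from this GP with fresh randomness and selects a maximizer of $\tilde f_t$ over $\mathcal X_t$.

Call a selector *consistent* against a generator if $\lim m_t=\lim v_t$ almost surely. By dominated convergence, this is equivalent to $\mathbb E[L_T]/T\to0$. Under (1), it is also equivalent to $\mathbb E[r_T]\to0$ (Anonymous, 2026, Theorem 1 and equation 16). That equivalence does not use nonanticipation.

A *Matérn prior* is the centered, unit-variance stationary GP on $\mathbb R^d$ with spectral density proportional to $(\vartheta^2+|\omega|^2)^{-\nu-d/2}$, where $\vartheta,\nu>0$. With such a prior we take $\mathcal X\subseteq[0,1]^d$, and $\|f\|_\infty$ is the supremum over the cube.

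## 4 INFORMED GENERATORS

The generator has a random seed, independent of $f$ and of the selector's randomness. Before proposing a batch, it may ask questions of the form "is $f\in A$?" for measurable sets $A$. Questions and proposals may depend on the seed, the history, and earlier answers. The selector does not see the answers.

Let $b$ be a nondecreasing sequence of positive integers. The generator has *budget* $b$ if it asks at most $b(t)$ questions in total through round $t$. It is *blind* if it asks none, which is the nonanticipating case.

Suppose $b(T)\le k$. For each string $\beta\in\{0,1\}^k$, consider the blind generator that reads its answers from $\beta$, padded with zeros. Couple all these runs through the same objective, seed, and selector randomness. Through round $T$, the actual run coincides with the one whose string contains the true answers. Hence, for every nonnegative function $\Phi$ of $f$ and the first $T$ rounds,
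$$\mathbb E[\Phi]\le\sum_{\beta\in\{0,1\}^k}\mathbb E_\beta[\Phi].\tag{2}$$

For blind generators, GAS proves $\mathbb E[L_T]=\widetilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the information gain of the domain. By (2), this bound survives with an extra factor $2^{b(T)}$. It becomes vacuous by $b(T)=\frac12\log_2T$, which is below the true threshold.

## 5 THEORETICAL ANALYSIS

We first examine blind generators and then state the threshold and the repair. Proofs are in Appendix 7.

### 5.1 Blind generators

**Theorem 1 (Rigidity).** *Let $f$ be any GP as in Section 3, and let a blind generator satisfy (1) in round 1. Almost surely, the following hold.*

*(a) If the kernel is strictly positive definite, every point of $\mathcal X_{\rm reach}\setminus\mathcal X_0$ belongs to $\mathcal P_1$ with probability at least $p$, given the initial data. In particular, $|\mathcal X_{\rm reach}|\le n_0+\lfloor r/p\rfloor$.*

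*(b) Any kernel has rank at most $n_0+r/(p\alpha^2)$ on $\mathcal X_{\rm reach}$.*

Part (a) is sharp: proposing a uniformly random $r$-subset of $\lfloor r/p\rfloor$ fixed points satisfies (1) in every round. It also shows that feedback can never reveal a candidate that the first batch could not have contained.

For example, take a Matérn prior on the $21^3$ grid used in the GAS experiments, with $r=n_0=10$. Reaching the whole grid forces $p\le10/9251$. This does not contradict the much higher improvement frequency measured there on one objective, because (1) concerns almost every objective.

### 5.2 Main result

**Theorem 2 (Integral test).** *Let $f$ have a Matérn prior, and let GP–TS use this prior.*

*(a) If*
$$\sum_{t\ge1}\frac1{t\,b(t)}=\infty,\tag{3}$$
*then GP–TS is consistent against every generator with budget $b$. This holds for all $\nu>0$, $d\ge1$, $r\ge1$, and countable $\mathcal X\subseteq[0,1]^d$.*

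*(b) Suppose the series converges. Let $\nu>1$, $d\ge2$, $r\ge2$, and $\mathcal X=\mathbb Q^d\cap(0,1)^d$. For every $\mathcal X_0$, there are a point $x^*$ and a generator with budget $b$ such that (1) holds with $p=1$ for every $\alpha$ and every selector. With positive probability, all of the following occur:*

- *$x^*$ is proposed in round 1 and maximizes $f$ over $\mathcal X_{\rm reach}$;*
- *GP–TS evaluates a new point and strictly improves its incumbent in every round;*
- *GP–TS never evaluates $x^*$, and $r_t\ge1$ for all $t$.*

In (b), expected simple regret stays bounded away from zero. The right side of the GAS bound for GP–TS tends to zero, because $\gamma_T=O(T^{1-c})$ for some $c>0$ when $\nu>1$ (Srinivas et al., 2010). Nonanticipation therefore cannot simply be deleted from that bound. By (a), its convergence conclusion survives whenever the budget satisfies (3).

**Where the series comes from.** Informally, GP–TS neglects a point forever only if its posterior mean there stays below about $-\sqrt{\log t}$. Divide time into stages, with stage $j$ ending at the last time $\tau_j$ at which the budget is at most $2^j$. If this stage removes $a_j^2$ from the point's posterior variance, it can shift the mean by about $a_j2^{j/2}$. Sustained neglect thus needs $a_j^2\gtrsim2^{-j}\log\tau_j$. Only one unit of variance is available, so $\sum_j2^{-j}\log\tau_j$ must be finite. This is the convergence of the series in (3).

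**How the generator creates the bias.** It proposes a tight cluster of nearly collinear points. A high-order finite difference over the cluster looks to the GP like a noisy measurement of the derivative across the line. The noise is the roughness of $f$ along the line, and it is almost independent at well-separated scales. The generator uses its bits to choose a scale at which this noise is very negative. The clusters proceed uphill, so GP–TS evaluates them.

### 5.3 A repair

*Clipped GP–TS* at level $B>0$ maximizes $\max\{-B,\min\{B,\mu_t\}\}+(\tilde f_t-\mu_t)$ over the pool.

**Proposition 3.** *Under any Matérn prior, clipped GP–TS is consistent against every generator, even one that knows $f$. Against a blind generator, it makes the same selections as GP–TS in all rounds with probability at least $1-\mathbb E\|f\|_\infty/B$.*

The proof uses only boundedness of the mean. For $d=1$ and $\nu=1/2$, the Markov property gives $\|\mu_t\|_\infty\le2\|f\|_\infty$ without clipping. Some restriction on $(\nu,d)$ in Theorem 2(b) is therefore necessary.

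## 6 CONCLUSION

Under a Matérn prior, a generator that satisfies the improvement assumption on a large reachable set must know something about the objective. For $\nu>1$ and $d\ge2$, one series decides how much such knowledge GP–TS tolerates, and clipping the mean removes the limit.

The lower bound is a worst-case statement. It uses exact observations and arbitrarily close candidates, and its failure probability may be small. We do not claim that language models behave like this generator. We have not determined the threshold for the remaining pairs $(\nu,d)$, for noisy evaluations, or for expected improvement.

## REFERENCES

Anonymous. Generate and select: A framework for Bayesian optimization with LLM proposals. Under review at ICLR 2027, 2026.

N. Da Costa, M. Pförtner, L. Da Costa, and P. Hennig. Sample path regularity of Gaussian processes from the covariance kernel. arXiv:2312.14886, 2023.

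P. Diggle, R. Menezes, and T. Su. Geostatistical inference under preferential sampling. *JRSS Series C*, 59(2), 2010.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

H. Dym and H. P. McKean. *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press, 1976.

Y. Emek, P. Fraigniaud, A. Korman, and A. Rosén. Online computation with advice. *Theoretical Computer Science*, 412(24), 2011.

D. Fan and G. Pleiss. Adaptive candidate point Thompson sampling for high-dimensional Bayesian optimization. arXiv:2604.08891, 2026.

N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.

W. Rudin. *Functional Analysis*, 2nd edition. McGraw-Hill, 1991.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4), 2014.

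D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

M. L. Stein. *Interpolation of Spatial Data*. Springer, 1999.

S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

E. Vazquez and J. Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479, 2009.

H. Wang, Y. Zheng, S. Wang, and S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.

## 7 APPENDIX: THEORETICAL DETAILS AND PROOFS

### 7.1 Notation and standard facts

For a Matérn prior, let $H$ be the closed span of the variables $f(x)$ in $L^2(\mathbb P)$, with norm $\|\cdot\|$. Write $\Pi_W$ for orthogonal projection onto $W$. For finite $D$, put $V_D=\operatorname{span}\{f(x):x\in D\}$ and $\Pi_D=\Pi_{V_D}$.

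The GP mean at $x$ computed from $D$ is the random variable $\Pi_Df(x)$, and the standard deviation is $\|f(x)-\Pi_Df(x)\|$. There are only countably many $D$, so these identities hold simultaneously and apply when $D$ is chosen using $f$.

We use three standard facts (Stein, 1999; Da Costa et al., 2023).

- **(M1)** Paths are continuous, $\mathbb E\|f\|_\infty<\infty$, and $\|f(x)-f(y)\|\le C|x-y|^\gamma$ for some $\gamma>0$. The map $x\mapsto f(x)\in H$ has continuous derivatives of every order below $\nu$. If $\nu>1$, paths are $C^1$.
- **(M2)** The reproducing kernel Hilbert space, with norm $\|\cdot\|_k$, contains $C_c^\infty(\mathbb R^d)$. Testing against such functions shows that distinct values and partial derivatives of $f$ of order below $\nu$ are linearly independent in $H$. It also gives $\sigma_t(x)\ge|\varphi(x)|/\|\varphi\|_k$ for every nonzero such $\varphi$ vanishing on $D_t$.
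- **(M3)** The restriction of $f$ to a line has spectral density $\psi(\omega)\propto(\vartheta^2+\omega^2)^{-\nu-1/2}$.

Let $\tau_j=\#\{t:b(t)\le2^j\}$, possibly infinite. The sum of $2^{-j}$ over all $j\ge0$ with $2^j\ge b(t)$ lies between $1/b(t)$ and $2/b(t)$. Exchanging sums gives
$$\sum_t\frac1{t\,b(t)}<\infty\iff\sum_j2^{-j}\log(1+\tau_j)<\infty.\tag{4}$$

### 7.2 Proof of Theorem 1

Condition throughout on $f|_{\mathcal X_0}$. The first batch then has a law $Q$ that does not depend on $f$. Put $\pi(x)=Q(x\in\mathcal P_1)$, so that $\sum_x\pi(x)\le r$.

**Lemma 4.** *Let $\mathcal X'\supseteq\mathcal X_0$ satisfy $Q(\mathcal P_1\not\subseteq\mathcal X')<p$. Suppose $\operatorname{Var}(f(x)\mid f|_S)>0$ for every finite $S\subseteq\mathcal X'$. Then, almost surely, $x$ cannot be reached by a history whose evaluations all lie in $\mathcal X'$.*

*Proof.* There are countably many finite sequences of batches and selections. Fix one that proposes $x$ and selects only points of $\mathcal X'$. Let $A$ be the event that the generator gives its batches positive probability. Since the generator is blind, $A$ is determined by $f|_S$ for a finite $S\subseteq\mathcal X'$. Enlarge $S$ within $\mathcal X'$ so that $\mathcal X_0\subseteq S$ and $Q(\mathcal P_1\not\subseteq S)<p$.

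Given $f|_S$, the value $f(x)$ is a nondegenerate Gaussian. If $\mathbb P(A)>0$, then with positive probability $A$ occurs and
$$\alpha\,(f(x)-m_1)>\max_Sf-m_1\ge0.$$
On this event $x$ is reachable, $r_1>0$, and $\max_Sf<m_1+\alpha r_1$. Improvement in round 1 then requires $\mathcal P_1\not\subseteq S$, which contradicts (1). ∎

For (a), take $x\notin\mathcal X_0$ with $\pi(x)<p$ and apply Lemma 4 to $\mathcal X'=\mathcal X\setminus\{x\}$. A shortest history proposing $x$ has not evaluated it, so $x$ is almost surely unreachable. At most $r/p$ points have $\pi(x)\ge p$.

For (b), write $f=\mu_1+g$, where $g$ is centered. The set $S_\infty=\{\pi>0\}$ is reachable for every $f$. Take a finite $S\subseteq S_\infty$ with $p_S:=p-Q(\mathcal P_1\not\subseteq S)>0$. By (1), almost surely,
$$\sum_{x\in S}\pi(x)(f(x)-m_1)^2\ge p_S\,\alpha^2\big(\max_Sf-m_1\big)_+^2.$$
This is a closed condition, so it holds throughout the support $\mu_1|_S+V$ of $f|_S$, where $V\subseteq\mathbb R^S$ is a linear space. Moving to infinity in the directions $\pm\varphi$ gives
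$$\sum_{x\in S}\pi(x)\varphi(x)^2\ge p_S\,\alpha^2\max_S\varphi^2\qquad(\varphi\in V).$$

Let $(\varphi_i)$ be an $L^2(\pi)$-orthonormal basis of $V$. Taking $\varphi=\sum_i\varphi_i(x)\varphi_i$ yields $\sum_i\varphi_i(x)^2\le1/(p_S\alpha^2)$ for each $x\in S$. Summing against $\pi$ gives $\dim V\le r/(p_S\alpha^2)$. Letting $S\uparrow S_\infty$ shows that $W=\operatorname{span}\{g(x):x\in S_\infty\}$ has dimension at most $r/(p\alpha^2)$.

Finally, put $\mathcal X'=\{x:g(x)\in W\}$, which contains $\mathcal X_0\cup S_\infty$. Lemma 4 applies to every $x\notin\mathcal X'$. Considering the first proposal outside $\mathcal X'$ along a history shows that $\mathcal X_{\rm reach}\subseteq\mathcal X'$ almost surely. The prior kernel has rank at most $n_0+\dim W$ on $\mathcal X'$. ∎

### 7.3 Proof of Theorem 2(a)

**Proof strategy.** We find long periods during which the mean at a fixed point is at least $-o(\sqrt{\log t})$. If that point's variance stayed positive, its sample would often exceed $\max f+1$. Each such round would force an evaluation far from all earlier ones, and the cube has too little room for this.

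Let $j_0\ge1$ satisfy $\tau_{j_0}\ge1$. For $j\ge j_0$, put $T_j=\min\{\tau_j,\lfloor e^{2^j}\rfloor\}$, so that $b(T_j)\le2^j$. Capping the terms of a divergent nonnegative series at a positive constant preserves divergence. Hence (3) and (4) give
$$\sum_j2^{-j}\log T_j=\infty.\tag{5}$$
Fix $x\in\mathcal X$, and for $j>j_0$ define
$$A_j=\big(\sigma_{T_{j-1}}^2(x)-\sigma_{T_j}^2(x)\big)^{1/2}+1/j.$$
On every run, $A_j\le2$ and $\sum_jA_j^2<\infty$.

#### 7.3.1 Three almost-sure estimates

In a blind run, $\mu_{t+1}(x)-\mu_t(x)$ is centered Gaussian with variance $\sigma_t^2(x)-\sigma_{t+1}^2(x)$, conditionally on the run through the selection of $x_t$. Therefore, for $t\ge T_{j-1}$,
$$\exp\Big(\lambda\big(\mu_{T_{j-1}}(x)-\mu_t(x)\big)-\tfrac{\lambda^2}2\big(\sigma^2_{T_{j-1}}(x)-\sigma_t^2(x)\big)\Big)$$
has mean one. By (2) and Markov's inequality, the probability in the actual run that it exceeds $e^{4\cdot2^j}$ for some $t\in[T_{j-1},T_j]$ and some integer $1\le\lambda\le2^{j+1}$ is at most $2^{2^j}T_j2^{j+1}e^{-4\cdot2^j}$. This is summable in $j$. Apply Borel–Cantelli and take $\lambda=\lceil2^{j/2}/A_j\rceil\le2^{j+1}$. Almost surely, for all large $j$,
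$$\mu_t(x)\ge\mu_{T_{j-1}}(x)-6\cdot2^{j/2}A_j\qquad(T_{j-1}\le t\le T_j).\tag{6}$$

Next, in a blind run, $\tilde f_t(y)-f(y)$ is conditionally $N(0,2\sigma_t^2(y))$ for each $y\in\mathcal X_t$. Hence, almost surely in the actual run, for all large $j$,
$$|\tilde f_t(y)-f(y)|\le4\cdot2^{j/2}\sigma_t(y)\qquad(t\le T_j,\ y\in\mathcal X_t).\tag{7}$$
Indeed, (2) bounds the failure probability by $2^{2^j}T_j(n_0+rT_j)\cdot2e^{-4\cdot2^j}$, which is summable.

Finally, in the actual run we may write $\tilde f_t(x)=\mu_t(x)+\sigma_t(x)Z_t$ with independent standard normals $Z_t$. Since $\mathbb P(Z_t\ge\sqrt{\log T})=T^{-1/2-o(1)}$, a Chernoff bound and Borel–Cantelli give, almost surely for all large $T$,
$$\#\{t\in(T/2,T]:Z_t\ge\sqrt{\log T}\}\ge T^{1/3}.\tag{8}$$

#### 7.3.2 Combining the estimates

Fix a run on which (6)–(8) hold. Put $\bar A_j=\sum_{j_0<i\le j}2^{-(j-i)/2}A_i$. Summing (6) gives a finite $C_0$ such that
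$$\min_{t\le T_j}\mu_t(x)\ge-C_0-6\cdot2^{j/2}\bar A_j.$$
Young's convolution inequality gives $\sum_j\bar A_j^2<\infty$. By (5), there is a subsequence along which $2^j\bar A_j^2=o(\log T_j)$. Since $\bar A_j\ge1/j$, along this subsequence we eventually have
$$\min_{t\le T_j}\mu_t(x)\ge-o\big(\sqrt{\log T_j}\big),\qquad2^j\le(\log T_j)^2.\tag{9}$$

Suppose $x$ enters the pool and $\lim_t\sigma_t(x)>0$. By (8) and (9), for large $j$ in the subsequence, at least $T_j^{1/3}$ rounds $t\le T_j$ satisfy
$$\tilde f_t(x_t)\ge\tilde f_t(x)\ge\|f\|_\infty+1.$$
In each of them, (7) gives $\sigma_t(x_t)\ge2^{-j/2}/4$. For two such rounds $t'<t$, (M1) gives
$$2^{-j/2}/4\le\sigma_t(x_t)\le\|f(x_t)-f(x_{t'})\|\le C|x_t-x_{t'}|^\gamma.$$
The cube contains only $O(2^{jd/(2\gamma)})=O((\log T_j)^{d/\gamma})$ points with this separation, a contradiction.

Thus $\sigma_t(x)\to0$ if $x$ enters the pool. By (M2), applied to bump functions, every ball around $x$ then contains an evaluated point. Continuity gives $\lim m_t\ge f(x)$. Since $\mathcal X$ is countable, this holds almost surely for all pool points at once. ∎

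### 7.4 Proof of Theorem 2(b)

**Proof strategy.** We build a deterministic tree of designs. The branches leaving a node change the prediction at $x^*$ by independent Gaussian amounts, apart from a common term and negligible errors. The generator asks which branch lowers the prediction most. We then show that GP–TS follows the resulting path forever with positive probability.

Let $n=\lceil\nu\rceil\ge2$. Let $e$ be the first coordinate vector, and let $u$ be the second up to a sign chosen below. A *state* is a pair $(D,w)$ with $D\subset\mathcal X$ finite and $w\in D$. Associate with it
$$\bar V=V_D+\operatorname{span}\{\partial_e^if(w):0\le i<n\},\qquad G=\partial_uf(w),\qquad G^\perp=G-\Pi_{\bar V}G.$$
The number $\Lambda=\|G\|^2$ does not depend on $w$.

Take any $w_0\in\mathcal X_0$, and call $(\mathcal X_0,w_0)$ the root. At the root, $G^\perp$ is nonzero by (M2) and lies in the closed span of $\{f(x):x\in\mathcal X\}$. We can therefore choose $x^*\in\mathcal X$ and the sign of $u$ so that $\kappa_0:=\langle f(x^*),G^\perp\rangle>0$. Necessarily $x^*\notin\mathcal X_0$. For every state, write
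$$F=f(x^*),\qquad U=\Pi_{\bar V}F,\qquad\kappa=\langle F,G^\perp\rangle.$$

#### 7.4.1 Small scales

Fix a state. Let $H_\rho$ be the closed span of $\{f(w+se):|s|\le\rho\}$. Let $\Delta_h^i$ be the $i$th forward difference with step $he$, and put
$$s(h)=\|\Delta_h^nf(w)\|,\qquad\xi_h=\Delta_h^nf(w)/s(h).$$

**Lemma 5.** *(a) For each $Z\in H$, $\Pi_WZ\to\Pi_{\bar V}Z$ as $\rho\downarrow0$, uniformly over closed subspaces $W$ with $\bar V\subseteq W\subseteq V_D+H_\rho$.*

*(b) As $h\downarrow0$, $s(h)=o(h)$ and $\xi_h\to0$ weakly in $H$.*

*Proof.* Identify the closed span of the process on the line with a subspace of $L^2(\psi)$ through $f(w+se)\mapsto\exp(\mathrm is\omega)$. Since $1/\psi$ grows polynomially, convergence in $L^2(\psi)$ implies convergence as tempered distributions. An element of $H_\rho$ is therefore the Fourier transform of a distribution supported in $[-\rho,\rho]$. An element of $\bigcap_\rho H_\rho$ is then a polynomial, and membership in $L^2(\psi)$ forces its degree to be below $\nu$. Hence
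$$\bigcap_\rho H_\rho=\operatorname{span}\{\partial_e^if(w):0\le i<n\}.$$

If $Z\in\bigcap_\rho(V_D+H_\rho)$, the sets $\{Y\in V_D:Z-Y\in H_\rho\}$ are nested nonempty affine subspaces of a finite-dimensional space. They have a common point, so $Z\in\bar V$. The closed spaces $V_D+H_\rho$ thus decrease to $\bar V$, and their projections converge strongly. Pythagoras gives the uniformity in (a).

For (b), $\Delta_h^nf(w)/h$ is a fixed linear combination of first difference quotients, with coefficients summing to zero. Each quotient tends to $\partial_ef(w)$, so $s(h)=o(h)$. Fatou's lemma and $n\ge\nu$ give
$$\liminf_{h\downarrow0}s(h)^2/h^{2n}\ge\int\omega^{2n}\psi(\omega)\,d\omega=\infty.$$
The inner product of $\Delta_h^nf(w)$ with a compactly supported element of $L^2(\psi)$ is $O(h^n)$. Such elements are dense and $\|\xi_h\|=1$, which proves weak convergence. ∎

#### 7.4.2 One stage

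Consider a sequence $y_1,\dots,y_K$ of distinct points of $\mathcal X\setminus D$. Put $y_0=w$ and
$$D^i=D\cup\{y_1,\dots,y_i\},\qquad q_i=\frac{f(y_i)-f(y_{i-1})}{|y_i-y_{i-1}|}.$$
Primes refer to the new state $(D^K,w')$, where $w'=y_K$.

**Lemma 6.** *Fix a state with $\kappa>0$, numbers $a>0$ and $\varepsilon\in(0,1)$, and integers $K>n$ and $M\ge1$. Put $\theta=a\kappa/(1+a^2\|G^\perp\|^2)$. There are $M$ sequences as above and $M$ orthonormal vectors in $H$, one vector $\xi$ for each sequence, such that every sequence satisfies:*

1. *$\|U'-U-\theta(\xi+aG^\perp)\|\le\varepsilon$ and $\kappa'\ge(1-\varepsilon)\kappa/(1+a^2\Lambda)$.*
2. *$\|\Pi_{D^{n-1}}F-U\|\le\varepsilon$ and $\|\Pi_{D^n}F-U'\|\le\varepsilon$.*
3. *Every $y_i$ is within $\varepsilon$ of $w$, and the unit direction of every step $y_i-y_{i-1}$ is within $\varepsilon$ of $e$.*
4. *Every $q_i$, and also $\partial_ef(w')$, is within $\varepsilon$ of $\partial_ef(w)$ in $H$.*

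*Proof.* Take small positive rationals $\delta$ and $h$, and rationals $\eta=\eta(h)$ with $\eta/s(h)\to a$. Define
$$y_i=w+ihe\ \ (i<n),\qquad y_n=w+nhe+\eta u,\qquad y_{n+i}=w+i\delta e\ \ (1\le i\le K-n).$$
We take limits first as $h\downarrow0$ and then as $\delta\downarrow0$. For small parameters, these are distinct points of $\mathcal X\setminus D$. Properties 3 and 4 follow from $\eta=o(h)$ and (M1).

Let $Y_h$ be obtained from $\xi_h$ by replacing $f(w+nhe)$ with $f(y_n)$. By (M1),
$$Y_h=\xi_h+aG+o(1)\quad\text{in }H.$$
Define
$$W_h^0=V_{D^{n-1}},\qquad W_h^1=W_h^0+\operatorname{span}\{f(y_i):i>n\}+\operatorname{span}\{\partial_e^if(w'):i<n\}.$$
Then $V_{D^n}=W_h^0+\mathbb RY_h$ and $\bar V'=W_h^1+\mathbb RY_h$.

The space $W_h^0$ is spanned by $V_D$ and the vectors $\Delta_h^if(w)/h^i$ for $1\le i<n$. These vectors converge to $\partial_e^if(w)$. By the linear independence in (M2), the projections onto $W_h^0$ and $W_h^1$ converge in operator norm as $h\downarrow0$. The limiting spaces are, respectively, $\bar V$ and a finite-dimensional space $W^\delta$ satisfying $\bar V\subseteq W^\delta\subseteq V_D+H_{K\delta}$.

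Let $W_h$ be either space, with limit $W$, and put $G_W=G-\Pi_WG$. Lemma 5(b) gives $\Pi_{W_h}\xi_h\to0$ in norm, so
$$Y_h-\Pi_{W_h}Y_h=\xi_h+aG_W+o(1).$$
The squared norm of this vector tends to $1+a^2\|G_W\|^2$. Its inner product with $F$ tends to $a\langle F,G_W\rangle$. Consequently,
$$\Pi_{W_h+\mathbb RY_h}F=\Pi_WF+\frac{a\langle F,G_W\rangle}{1+a^2\|G_W\|^2}\,(\xi_h+aG_W)+o(1).\tag{10}$$

For $W=\bar V$, the main term is $U+\theta(\xi_h+aG^\perp)$. For $W=W^\delta$, Lemma 5(a) shows that the main term differs from this by a vector tending to zero as $\delta\downarrow0$, uniformly in $h$. Together with $\Pi_{W_h^0}F\to U$, this proves property 2. It also proves the first part of property 1 with $\xi_h$ in place of $\xi$.

In the same iterated limit, weak convergence of $\xi_h$ gives
$$\kappa'=\langle F-U',\partial_uf(w')\rangle\longrightarrow\kappa-\theta a\|G^\perp\|^2=\frac{\kappa}{1+a^2\|G^\perp\|^2}.$$
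This proves the second part of property 1.

Fix $\delta$ so that all four properties hold, with $\xi_h$ and tolerance $\varepsilon/2$, for every sufficiently small $h$. Choose $M$ such scales successively. By weak convergence, each new $\xi_h$ can have an arbitrarily small projection on the span of its predecessors. Gram–Schmidt then produces orthonormal vectors with $\theta\|\xi-\xi_h\|\le\varepsilon/2$. ∎

#### 7.4.3 The generator

Let $\mathcal B$ be the closed ball of radius $\rho$ around $w_0$, with $\rho$ small enough that it lies in the open cube and excludes $x^*$. Define
$$E=\Big\{f(w_0)=m_1,\quad\sup_{\mathcal B}|\nabla f-2e|\le\tfrac12,\quad f(x^*)\ge\sup_{\mathcal B}f+1\Big\}.$$
The vector $(f|_{\mathcal X_0},f(x^*),\nabla f(w_0))$ has an everywhere positive density by (M2). Since paths are $C^1$, we can fix $\rho$ with $\mathbb P(E)>0$.

Put $t_0=1$ and $t_j=\tau_j+(n+1)j+1$ for $j\ge1$. Stage $j$ consists of rounds $t_j\le t<t_{j+1}$ and has length greater than $n$. By (4), the numbers $c_j=2^{-j}\log t_{j+2}$ are summable. Setting $a_j^2=c_j/(\sum_{i\ge j}c_i)^{1/2}$ gives
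$$\sum_ja_j^2<\infty,\qquad\frac{a_j^2\,2^j}{\log t_{j+2}}\to\infty.\tag{11}$$

Let $M_0=1$, let $M_j=2^{2^{j-1}}$ for $j\ge1$, and put $N_j=t_{j+1}2^{2^j}$. Choose positive decreasing $\varepsilon_j$ with
$$\sum_j\varepsilon_j\le\min\{\rho,1/10\},\qquad\sum_{j\ge1}N_j\varepsilon_{j-1}^2<\infty.\tag{12}$$

Starting from the root, apply Lemma 6 at each state of depth $j$ with parameters $a_j$, $\varepsilon_j$, $t_{j+1}-t_j$, and $M_j$. This gives a deterministic tree whose new points all lie in $\mathcal B$. It has at most $M_j$ states at depth $j$, and at most $N_j$ pairs consisting of a stage-$j$ sequence and a position in it. By property 1, the coefficient $\theta$ at every state of depth $j$ satisfies
$$\theta\ge\kappa_*a_j,\qquad\kappa_*:=\kappa_0\prod_{i\ge0}\frac{1-\varepsilon_i}{1+a_i^2\Lambda}>0.\tag{13}$$

In round 1, the generator proposes $x^*$ and asks whether $E$ occurs. If it does not, the generator proposes nothing else. If it does, the generator follows a path down the tree and proposes the path's next point $z_t$ in each round $t\ge1$. At the start of stage $j\ge1$, it uses $2^{j-1}$ questions to identify the branch whose variable $\xi$ has the smallest realized value.

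Through stage $j$, it asks at most $2^j$ questions. Since $b(1)\ge1$ and $t_j>\tau_j$ for $j\ge1$, it has budget $b$. Its proposals do not depend on the selections. Both on and off $E$, the first pool contains a best reachable point. Thus (1) holds with $p=1$ for every $\alpha$ and every selector.

#### 7.4.4 The prediction at $x^*$

For each stage-$j$ sequence with $j\ge1$, let $q_0$ be the last quotient of the preceding stage. Property 4 gives
$$\|q_i-q_{i-1}\|\le3\varepsilon_{j-1}\qquad(1\le i\le K).\tag{14}$$
Consider the following *error variables*:

- $U'-U-\theta(\xi+a_jG^\perp)$;
- $\Pi_{D^i}F-U$ for $0\le i<n$, and $\Pi_{D^i}F-U'$ for $n\le i<K$;
- $\Pi_{D^{i-1}}(q_i-q_{i-1})$ for $1\le i\le K$.

Each has norm at most $3\varepsilon_{j-1}$. For the first and third kinds, this follows from property 1 and (14). For $n\le i\le K$, the inclusions $V_{D^n}\subseteq V_{D^i}\subseteq\bar V'$ and property 2 give $\|\Pi_{D^i}F-U'\|\le\varepsilon_j$. In particular, the preceding stage gives $\|\Pi_DF-U\|\le\varepsilon_{j-1}$. For $i<n$, nesting then gives
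$$\|\Pi_{D^i}F-U\|\le\|\Pi_DF-\Pi_{D^{n-1}}F\|+\varepsilon_j\le\varepsilon_{j-1}+2\varepsilon_j.$$

Almost surely, for all large $j$, the following hold simultaneously at every state of depth $j$. In each case we bound the failure probability by a summable quantity and apply Borel–Cantelli.

1. Every error variable has absolute value at most $1/2$. There are at most $3N_j$ of them, so Chebyshev's inequality bounds the failure probability by $108N_j\varepsilon_{j-1}^2$.
2. $|G^\perp|\le2\sqrt\Lambda\,2^{j/2}$. The failure probability is at most $2M_je^{-2\cdot2^j}$.
3. The smallest of the $M_j$ variables $\xi$ is at most $-\sqrt{\log M_j}\le-2^{j/2}/2$. At a fixed state these variables are independent standard normals, so for large $j$ the total failure probability is at most $M_j\exp(-M_j^{1/3})$.

Fix $f\in E$ with these properties, and let $U_j$ be the value of $U$ at depth $j$ on the generator's path. Since $a_j\to0$, the chosen branch eventually has $\xi+a_jG^\perp\le-2^{j/2}/4$. By (11) and (13), for all large $j$,
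$$U_{j+1}\le U_j-\tfrac14\kappa_*a_j2^{j/2}+\tfrac12\le U_j-\tfrac18\kappa_*a_j2^{j/2}.$$
Thus $U_j$ is eventually decreasing, and $U_{j+1}\le C(f)-\kappa_*a_j2^{j/2}/8$ for a finite $C(f)$.

Let $\hat\mu_t$ be the GP mean computed from $\hat D_t=\mathcal X_0\cup\{z_1,\dots,z_{t-1}\}$. For large $j$ and $t$ in stage $j+1$, we have $\hat\mu_t(x^*)\le\max\{U_{j+1},U_{j+2}\}+1/2$. Since $t<t_{j+2}$, (11) yields
$$\hat\mu_t(x^*)/\sqrt{\log t}\longrightarrow-\infty.\tag{15}$$

#### 7.4.5 GP–TS follows the path

Keep $f$ fixed and put $z_0=w_0$. Let $Q_t$ be the difference quotient of $f$ from $z_{t-1}$ to $z_t$. Every step has direction within $1/10$ of $e$, so the definition of $E$ gives $Q_t\ge1$. Hence $f(z_t)$ increases strictly from $m_1$ and never exceeds $f(x^*)-1$.

Suppose GP–TS has selected $z_1,\dots,z_{t-1}$. Its pool is then $\hat D_t\cup\{z_t,x^*\}$, and its sample agrees with $f$ on $\hat D_t$. It selects $z_t$ whenever
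$$\tilde f_t(z_t)>f(z_{t-1})>\tilde f_t(x^*).$$
Let $\delta_t$ be the conditional probability that this event fails. The two sampled values have a nondegenerate joint Gaussian law by (M2), so $\delta_t<1$ for every $t$.

By (15) and $\sigma_t\le1$, the second inequality fails with probability at most $t^{-2}$ for large $t$. For the first, let $t$ lie in a late stage $j$. The quotient $Q_{t-1}$ is a linear combination of observed values. The sampled quotient from $z_{t-1}$ to $z_t$ therefore has mean
$$Q_{t-1}+\Pi_{\hat D_t}(Q_t-Q_{t-1})\ge\tfrac12,$$
because the second term is one of the error variables. Its standard deviation is at most $3\varepsilon_{j-1}$ by (14). It is thus nonpositive with probability at most $36\varepsilon_{j-1}^2$.

Stage $j$ has at most $N_j$ rounds, so (12) gives $\sum_t\delta_t<\infty$. Consequently, GP–TS selects $z_t$ in every round with conditional probability at least $\prod_t(1-\delta_t)>0$. This holds for almost every $f\in E$, and $\mathbb P(E)>0$. ∎

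### 7.5 Proof of Proposition 3

Let $g_t=\tilde f_t-\mu_t$ and $R=2\mathbb E\|f\|_\infty$. For a fixed design, a prior draw is the sum of its GP mean and an independent centered process with the law of $g_t$. Jensen's and Markov's inequalities therefore give $\mathbb P(\|g_t\|_\infty\le R)\ge1/2$, conditionally on $f$ and the past.

Fix $x\in\mathcal X$ and rationals $c$ and $\rho>0$. Let $\varphi$ be smooth, supported in the ball of radius $\rho$ around $x$, with $\varphi(x)=1$. Condition on an objective that exceeds $c$ throughout this ball.

Consider a round with $x\in\mathcal X_t$ and $m_t\le c$. Then $\varphi$ vanishes on $D_t$, so it belongs to the Cameron–Martin space of $g_t$, with norm $\|\varphi\|_k$. Put $K=2(B+R)+1$. The Cameron–Martin formula and the symmetry of $g_t$ give
$$\mathbb P\big(\|g_t-K\varphi\|_\infty\le R\big)\ge\tfrac12\exp\big(-K^2\|\varphi\|_k^2/2\big).$$
On this event, the score of $x$ exceeds $B+R$, while every point outside the ball has score at most $B+R$. The selected point lies in the ball, so $m_{t+1}>c$.

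The lower bound does not depend on $t$. Thus, almost surely, $m_t$ eventually exceeds $c$ if $x$ enters the pool. Taking all $x$, $c$, and $\rho$ and using continuity proves consistency.

For a blind generator, $\|\mu_t\|_\infty$ is bounded by the nonnegative martingale $\mathbb E[\|f\|_\infty\mid\mathcal F_t]$. By Doob's maximal inequality, the probability that it ever exceeds $B$ is at most $\mathbb E\|f\|_\infty/B$. Outside that event, clipping changes no score. ∎
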